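\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\GD}{GD}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Euclidean distortion of finite sets of positive semidefinite matrices}
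\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Positive semidefinite (PSD) matrices are usually compared by a curved distance, whereas most algorithms expect vectors. This paper determines how faithfully $N$ such matrices, of arbitrary size, can be represented by vectors. \emph{(1)} We prove that an $N$-point metric space whose quadratic average Euclidean distortion is at most $D$ for every probability measure embeds into Hilbert space with distortion $O(D\sqrt{\log N})$. \emph{(2)} We deduce the bound $O(\sqrt{\log N})$ for $N$ points in any Hadamard manifold, in particular for positive definite matrices with the affine-invariant distance. It also holds for an explicit metric on PSD matrices of all ranks which extends the affine-invariant and Grassmann distances. With constants depending on the parameters, it holds for the square roots of the $\alpha\beta$ log-det divergences with $\alpha,\beta>0$, and for the Schatten $p$-norms with $2\le p<\infty$. \emph{(3)} We prove a matching lower bound for the affine-invariant distance. Thus the largest distortion of $N$ points in a Hadamard manifold has order exactly $\sqrt{\log N}$. For the log-det divergences we show that the exponent $1/2$ is optimal.
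\end{abstract}
\maketitle

\section{Introduction}
A data set often consists of positive semidefinite (PSD) matrices: covariance descriptors of images, diffusion tensors, or states of a quantum system. Such matrices are best compared by measurements adapted to their geometry. On the cone $\Herm_n^{++}$ of positive definite (PD) matrices, the standard choices are the affine-invariant geodesic distance $\delta$ \cite{Bhatia07} and the log-det divergences \cite{CCA15,Sra16}. Bonnabel and Sepulchre \cite{BS09} carried $\delta$ over to PSD matrices of a fixed rank. Liu and Ye \cite{LY23} used a bundle structure to extend all these measurements to matrices of arbitrary sizes and ranks. On the other hand, kernel methods, regression and most search algorithms operate on Euclidean vectors. This raises a basic question: \emph{how much of the similarity among $N$ matrices, of unrestricted size, survives when they are replaced by vectors?}

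The usual replacement is $X\mapsto\log X$ \cite{AFPA06}, and it can lose everything. For example, let
\[
X=\begin{bmatrix}e^t&0\\0&e^{-t}\end{bmatrix},\qquad Y=RXR^\tp,
\]
where $R$ is the rotation by the angle $e^{-t}$. The logarithm preserves the distances from $X$ and $Y$ to the identity. However, as $t\to\infty$, $\delta(X,Y)$ tends to a positive constant while $\lVert\log X-\log Y\rVert$ tends to zero. Guarantees for this map therefore depend on condition numbers \cite{SW26}. No other map is exact, since the cone is curved \cite{FLH15}. The relevant quantity is the least \emph{distortion} of an embedding into Hilbert space.

Every $N$-point metric space has distortion $O(\log N)$ \cite{Bourgain85}, and expanders attain this bound \cite{LLR95}. It improves to $O(\sqrt{\log N})$ for planar metrics \cite{Rao99}, for doubling metrics \cite{GKL03}, and for spaces that embed quasisymmetrically into Hilbert space \cite{CNR24}. For subsets of $L_p$ with fixed $p>2$, Naor and Ren \cite{NR25} obtained $(\log N)^{1/2+o(1)}$. The cone $\Herm_n^{++}$ is a Hadamard manifold, that is, complete, simply connected and nonpositively curved. For this class, in unrestricted dimension, we know of no published upper bound better than $O(\log N)$. The best published lower bound known to us is $c\sqrt{\log\log N}$, which comes from trees \cite{Bourgain86}. Nonpositive curvature alone gives no improvement, because singular $\mathrm{CAT}(0)$ spaces can contain expanders \cite{Kondo12}. Manifolds cannot, by an argument of Wang \cite{Wang00} (see also \cite[Section~1]{EMN19}). But that argument preserves distances only on average.

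In this paper we pass from averages to individual pairs, at the optimal cost. Our results are as follows.
\begin{enumerate}[(a)]
\item An $N$-point metric space with average distortion at most $D$ for every probability measure has distortion $O(D\sqrt{\log N})$ (cf.\ Theorem~\ref{thm:main}).
\item Any $N$ points in any Hadamard manifold have distortion $O(\sqrt{\log N})$, with an absolute constant (cf.\ Theorem~\ref{thm:hadamard}). The same holds for PSD matrices of arbitrary sizes and ranks, under the metric of Definition~\ref{def:psd} (cf.\ Corollary~\ref{cor:psd}). This metric takes the place of the geometric distance of \cite{LY23}, for which no such bound is possible (cf.\ Example~\ref{ex:GD}).
\item With constants depending on the parameters, the bound holds for the square root of every $\alpha\beta$ log-det divergence with $\alpha,\beta>0$ (cf.\ Theorem~\ref{thm:div}). These include the Bhattacharyya and R\'enyi divergences. It also holds for Schatten $p$-norms and for $L_p$ when $2\le p<\infty$, which removes the $o(1)$ from the exponent in \cite{NR25} (cf.\ Corollary~\ref{cor:schatten}).
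\item There are $N$ real PD matrices whose distortion under $\delta$ is at least $c\sqrt{\log N}$ (cf.\ Theorem~\ref{thm:lower}). Hence (b) is sharp, and so is (a) for $D=\sqrt2$. For the divergences in (c) we obtain the lower bound $(\log N)^{1/2-o(1)}$ (cf.\ Theorem~\ref{thm:lowerdiv}).
\end{enumerate}

The proof of (a) treats a point as a message sent through a noisy channel with feedback. At every step the sender uses the average embedding adapted to the receiver's current belief. Nearby points then produce similar transcripts, while the total information transmitted is at most $\log N$. This mechanism comes from feedback coding \cite{SK66} and stochastic localization \cite{Eldan13,EM22}. Repeated use of average embeddings appears in data-dependent hashing \cite{ANNRW18a}, and the idea of sharing a budget of $\log N$ among all distance scales is that of measured descent \cite{KLMN05}. The proofs of (d) use Fourier analysis along a group of translations, in the manner of relative property~(T) \cite{Shalom99,AT15}.

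\section{Preliminaries and notations}
Logarithms are natural. The letters $C,c$ denote positive constants, which are absolute unless they carry a subscript. Matrices are real or complex. We write $\lVert\cdot\rVert$ for Hilbert norms, including the Frobenius norm, and $\lVert\cdot\rVert_p$ for the Schatten $p$-norm.

\subsection{Distortion and average distortion}
Let $M$ be a finite set and let $\rho:M\times M\to[0,\infty)$ vanish exactly on the diagonal. The \emph{distortion} $c_2(M,\rho)$ is the infimum of all $K\ge1$ for which some $F:M\to\ell_2$ satisfies
\[
\rho(x,y)\le\lVert F(x)-F(y)\rVert\le K\rho(x,y),\qquad x,y\in M.
\]
Suppose that $\rho$ is a metric. Following \cite{Rabinovich08,Naor21}, we say that $(M,\rho)$ has \emph{average distortion at most $D$} if for every probability measure $\mu$ on $M$ there is a $1$-Lipschitz map $f:M\to\ell_2$ with
\begin{equation}\label{eq:average}
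\sum_{x,y}\mu(x)\mu(y)\rho(x,y)^2\le D^2\sum_{x,y}\mu(x)\mu(y)\lVert f(x)-f(y)\rVert^2.
\end{equation}

\begin{lemma}\label{lem:center}
Let $M$ be a finite subset of a metric space $(\mathcal Y,\rho)$. Suppose that for each probability measure $\mu$ on $M$ there are $b\in\mathcal Y$ and an $L$-Lipschitz map $f:M\to\ell_2$ such that $\sum_x\mu(x)f(x)=0$ and $\lVert f(x)\rVert\ge\rho(x,b)$ for all $x\in M$. Then $M$ has average distortion at most $\sqrt2L$.
\end{lemma}
\begin{proof}
The left side of \eqref{eq:average} is at most
\[
4\sum_x\mu(x)\rho(x,b)^2\le4\sum_x\mu(x)\lVert f(x)\rVert^2=2\sum_{x,y}\mu(x)\mu(y)\lVert f(x)-f(y)\rVert^2 .
\]
Thus the map $f/L$ has the required property.
\end{proof}

\subsection{Information inequalities}
Let $P,Q$ be probability measures with full support on a finite set. We write $\KL(P,Q)=\sum P\log(P/Q)$ and $\TV(P,Q)=\max_A|P(A)-Q(A)|$, and we regard $\sqrt P$ as a unit vector in $\ell_2$. We will use the standard inequalities \cite[Section~2.4]{Tsybakov09}
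\begin{gather}
2\TV(P,Q)^2\le\KL(P,Q)\le\sum (P-Q)^2/Q,\label{eq:pinsker}\\
\lVert\sqrt P-\sqrt Q\rVert^2\le\KL(P,Q),\qquad \TV(P,Q)^2\le1-\langle\sqrt P,\sqrt Q\rangle^2,\label{eq:hellinger}
\end{gather}
together with the chain rules for $\KL$ and for mutual information \cite[Chapter~2]{CT06}.

\subsection{Measurements for PD matrices}
For $X,Y\in\Herm_n^{++}$, let $e^{t_1},\dots,e^{t_n}$ be the eigenvalues of $X^{-1}Y$. The geodesic distance, the S-divergence and the $\alpha\beta$ log-det divergence are
\[
\delta(X,Y)=\Bigl(\sum_it_i^2\Bigr)^{1/2},\quad
S(X,Y)=\sum_i\log\cosh\frac{t_i}2,\quad
\Delta_{\alpha,\beta}(X,Y)=\frac1{\alpha\beta}\sum_i\log\frac{\alpha e^{\beta t_i}+\beta e^{-\alpha t_i}}{\alpha+\beta}.
\]
All three are invariant under congruence. The space $(\Herm_n^{++},\delta)$ is a Hadamard manifold, in which a curve $X(u)$ has speed $\lVert X^{-1/2}X'X^{-1/2}\rVert$ \cite[Chapter~6]{Bhatia07}. The function $\sqrt S$ is a metric \cite{Sra16}.

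Throughout we assume $\alpha,\beta>0$. Each summand of $S$ or $\Delta_{\alpha,\beta}$ is then a function of $t_i$ with positive second derivative, which vanishes at $0$ together with its derivative and grows linearly at both ends. It is therefore comparable to $\min\{t_i^2,|t_i|\}$. In particular, uniformly in $n$,
\begin{equation}\label{eq:comparable}
c_{\alpha,\beta}\,S\le\Delta_{\alpha,\beta}\le C_{\alpha,\beta}\,S.
\end{equation}

\subsection{Measurements for PSD matrices}
As in \cite[Section~8]{LY23}, let $\Herm^+_{\infty,\infty}$ be the set of all PSD matrices, where $A$ is identified with $\diag(A,0)$. The geometric distance $\GD$ of \cite{LY23} compares the ranges of two matrices, and then compares the matrices in bases of principal vectors. The following example, adapted from \cite[Proposition~1]{BS09}, shows that it cannot be approximated by any metric, even on matrices of one rank.

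\begin{example}\label{ex:GD}
Let $\GD$ be built from the two geodesic distances, as in \cite[Example~4.3]{LY23}. For $a>1$ consider
\[
\diag(a,1,0),\quad\diag(0,1,a),\quad\diag(1,0,a),\quad\diag(1,a,0).
\]
Consecutive matrices have principal angles $0$ and $\pi/2$, and the same representation in principal vectors. So $\GD=\pi/2$ between them. The first and the last have the same range, and $\GD=\sqrt2\log a$ between them. The distortion of these four points tends to infinity with $a$.
\end{example}

We therefore combine the two ingredients differently. For subspaces of dimensions $r,s$ with principal angles $\theta_i$, let $d=(\sum_i\theta_i^2+|r-s|\pi^2/4)^{1/2}$. This is the Grassmann metric on subspaces of all dimensions \cite{YL16}.

\begin{definition}\label{def:psd}
For a PSD matrix $A$, let $P_A$ be the orthogonal projection onto $\ran A$, and let $\widehat A=A+I-P_A$. For $\kappa=\delta$ or $\kappa=\sqrt{\Delta_{\alpha,\beta}}$, and for $A,B\in\Herm^+_{\infty,\infty}$ padded to a common size, we define
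\[
\widehat\kappa(A,B)\coloneqq\bigl(d(\ran A,\ran B)^2+\kappa(\widehat A,\widehat B)^2\bigr)^{1/2}.
\]
\end{definition}

Padding $A$ by zeros pads $\widehat A$ by an identity block, so $\widehat\kappa$ is well defined. Since $A=P_A\widehat A$, the function $\widehat\delta$ is a metric. If $A$ and $B$ are projections, then $\widehat\kappa(A,B)$ is the Grassmann distance of their ranges. If they have the same range, it is the value of $\kappa$ on their restrictions to that range. These are the analogues of the two extension properties of $\GD$ in \cite[Proposition~4.7]{LY23}. Unlike $\GD$, the function $\widehat\kappa$ is not invariant under scaling.

\section{From average distortion to distortion}\label{sec:main}
This section is devoted to the following theorem.

\begin{theorem}[embedding theorem]\label{thm:main}
If a metric space $(M,\rho)$ has $N\ge2$ points and average distortion at most $D$, then
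\[
c_2(M,\rho)\le CD\sqrt{\log N}.
\]
\end{theorem}

After rescaling, we assume throughout the section that $M$ has diameter at most $1/(4\sqrt N)$.

\subsection{Tracking schemes}
We fix the alphabet $\Sigma=\{1,\dots,N\}\times\{-1,1\}$.

\begin{definition}\label{def:scheme}
A \emph{tracking scheme} consists of a finite set $\Omega_0$, probability measures $P_x^k$ with full support on $\Omega_k=\Omega_0\times\Sigma^k$, and maps $b_k:\Omega_k\to M$, for $x\in M$ and $k\ge0$. We require that $P_x^k$ is the marginal of $P_x^{k+1}$ and that
\begin{equation}\label{eq:KL}
\KL(P_x^k,P_y^k)\le2k\rho(x,y)^2,\qquad x,y\in M.
\end{equation}
The \emph{error} $\sigma_k(x)\ge0$ and the \emph{cost} $\gamma(x)$ of the scheme are defined by
\[
\sigma_k(x)^2\coloneqq\sum_{\omega\in\Omega_k}P_x^k(\omega)\rho(x,b_k(\omega))^2,\qquad\gamma(x)\coloneqq\sum_{k\ge0}\sigma_k(x)^2.
\]
\end{definition}

Here $\omega$ is the transcript emitted by $x$ in $k$ steps, and $b_k(\omega)$ is a guess for $x$. We first control the cost on average.

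\begin{lemma}\label{lem:scheme}
For every probability measure $\mu$ with full support on $M$, there is a tracking scheme with $\sum_x\mu(x)\gamma(x)\le4D^2\log N$.
\end{lemma}
\begin{proof}
Let $\Omega_0$ be a single point. Suppose that the measures $P_x^k$ are defined. For $\omega\in\Omega_k$, let $\mu_\omega$ be the probability measure on $M$ proportional to $\mu(x)P_x^k(\omega)$. Choose a $1$-Lipschitz map $f_\omega$ satisfying \eqref{eq:average} for $\mu_\omega$. We may assume that $\sum_x\mu_\omega(x)f_\omega(x)=0$ and that $f_\omega$ takes values in $\mathbb R^N$. Then $\lVert f_\omega(x)\rVert\le1/(4\sqrt N)$ for all $x$. Let $b_k(\omega)$ minimize $\sum_x\mu_\omega(x)\rho(x,b)^2$ over $b\in M$. The minimum is at most the $\mu_\omega$-average over $b$, so
\begin{equation}\label{eq:guess}
\sum_x\mu_\omega(x)\rho(x,b_k(\omega))^2\le2D^2\sum_x\mu_\omega(x)\lVert f_\omega(x)\rVert^2.
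\end{equation}
We define the law of the next letter by
\[
q_{x,\omega}(i,\varepsilon)\coloneqq\frac{1+\varepsilon\sqrt N f_\omega(x)_i}{2N},\qquad(i,\varepsilon)\in\Sigma,
\]
and set $P_x^{k+1}(\omega,i,\varepsilon)=P_x^k(\omega)q_{x,\omega}(i,\varepsilon)$. Since $q_{y,\omega}\ge3/(8N)$, the second inequality of \eqref{eq:pinsker} gives
\[
\KL(q_{x,\omega},q_{y,\omega})\le\tfrac43\lVert f_\omega(x)-f_\omega(y)\rVert^2\le2\rho(x,y)^2.
\]
Now \eqref{eq:KL} follows from the chain rule.

To bound the cost, draw a point $\mathbf x$ from $\mu$ and let it emit a transcript. Given the first $k$ letters $\omega$, the law of $\mathbf x$ is $\mu_\omega$. Since $f_\omega$ has mean zero, the next letter has the uniform law $u$ on $\Sigma$. The first inequality of \eqref{eq:pinsker}, applied to the sign $\varepsilon$ for each $i$, gives
\[
\KL(q_{x,\omega},u)\ge\frac1N\sum_{i=1}^N\frac{Nf_\omega(x)_i^2}2=\frac12\lVert f_\omega(x)\rVert^2.
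\]
By \eqref{eq:guess}, the mutual information between $\mathbf x$ and the next letter, given $\omega$, is therefore
\[
\sum_x\mu_\omega(x)\KL(q_{x,\omega},u)\ge\frac1{4D^2}\sum_x\mu_\omega(x)\rho(x,b_k(\omega))^2.
\]
We average over $\omega$ and sum over $k$. The right side becomes $(4D^2)^{-1}\sum_x\mu(x)\gamma(x)$. By the chain rule, the left side is at most the entropy of $\mathbf x$, which is at most $\log N$.
\end{proof}

\begin{proposition}\label{prop:scheme}
There is a tracking scheme with $\gamma(x)\le5D^2\log N$ for every $x\in M$.
\end{proposition}
\begin{proof}
Let $\mathcal C\subseteq[0,\infty)^M$ be the set of finite cost vectors of tracking schemes. It is nonempty by Lemma~\ref{lem:scheme}. It is also convex. Indeed, one can choose between two schemes at random, independently of $x$, and record the choice in $\Omega_0$. This averages the costs as well as the left sides of \eqref{eq:KL}.

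Suppose that $\mathcal C$ is disjoint from the open convex set $\{\gamma\in\mathbb R^M:\max_x\gamma(x)<5D^2\log N\}$. A separating hyperplane gives a probability measure $\nu$ with $\sum_x\nu(x)\gamma(x)\ge5D^2\log N$ for all $\gamma\in\mathcal C$. We apply Lemma~\ref{lem:scheme} to $\mu(x)=\frac9{10}\nu(x)+\frac1{10N}$. The resulting cost vector is finite and satisfies $\sum_x\nu(x)\gamma(x)\le\frac{40}9D^2\log N$, a contradiction.
\end{proof}

\subsection{The construction of the embedding}
We fix a scheme as in Proposition~\ref{prop:scheme} and write $\tau_k(x,y)=\TV(P_x^k,P_y^k)$. This quantity is nondecreasing in $k$. By \eqref{eq:pinsker} and \eqref{eq:KL},
\begin{equation}\label{eq:TV}
\tau_k(x,y)\le\sqrt k\,\rho(x,y).
\end{equation}
The error $\sigma_k(x)$ may be dominated by rare transcripts, so we replace it by a more stable quantity:
\[
u_{k,x}(s)\coloneqq P_x^k\{\omega:\rho(x,b_k(\omega))>s\},\qquad
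w_k(x)\coloneqq\int_0^\infty\Bigl(u_{k,x}(s)-\frac14\Bigr)_+ds.
\]

\begin{lemma}\label{lem:weight}
For $x,y\in M$ and $k\ge1$ we have the following:
\begin{enumerate}[(a)]
\item $w_k(x)\le\sigma_k(x)$.
\item $w_k(x)-w_k(y)\le\bigl(1+2\sqrt k\,\sigma_k(x)\bigr)\rho(x,y)$.
\item If $\tau_k(x,y)\le1/4$, then $w_k(x)+w_k(y)\ge\rho(x,y)/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
The integral of $u_{k,x}$ is the mean of $\rho(x,b_k)$ under $P^k_x$, which proves (a).

Write $\rho=\rho(x,y)$ and $\tau=\tau_k(x,y)$. The triangle inequality gives $u_{k,x}(s+\rho)\le u_{k,y}(s)+\tau$. Chebyshev's inequality gives $u_{k,x}(s)\le1/4$ for $s>2\sigma_k(x)$. Hence, for $s\ge0$,
\[
\Bigl(u_{k,x}(s+\rho)-\frac14\Bigr)_+\le\Bigl(u_{k,y}(s)-\frac14\Bigr)_++\tau\mathbf 1_{\{s\le2\sigma_k(x)\}}.
\]
Integration yields $w_k(x)-\rho\le w_k(y)+2\sigma_k(x)\tau$, and (b) follows from \eqref{eq:TV}.

If $s<\rho/2$, every point of $M$ is at distance more than $s$ from $x$ or from $y$. Under the hypothesis of (c), this gives $u_{k,x}(s)+u_{k,y}(s)\ge1-\tau\ge3/4$. So the integrands of $w_k(x)$ and $w_k(y)$ add up to at least $1/4$ on $[0,\rho/2)$.
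\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $k\ge1$ we set
\[
v_k(x)\coloneqq\Bigl(w_k(x)-\frac1{200\sqrt k}\Bigr)_+,\qquad
F_k(x)\coloneqq v_k(x)\sqrt{P_x^{2k}},\qquad
F(x)\coloneqq\bigoplus_{k\ge1}\frac{F_k(x)}{\sqrt k}.
\]
Thus the length of $F_k(x)$ is determined at time $k$, and its direction at time $2k$. By Lemma~\ref{lem:weight}(a), $\lVert F(x)\rVert^2\le\gamma(x)<\infty$. Fix $x\ne y$ and write $\rho=\rho(x,y)$ and $\tau_k=\tau_k(x,y)$.

We first bound $\lVert F(x)-F(y)\rVert$ from above. Fix $k$. If $v_k(x)=v_k(y)=0$, then $F_k(x)=F_k(y)$. Otherwise we may assume by symmetry that $v_k(x)\ge v_k(y)$ and $v_k(x)>0$. Then $1<200\sqrt k\,\sigma_k(x)$ by Lemma~\ref{lem:weight}(a), so part (b) gives
\[
0\le v_k(x)-v_k(y)\le w_k(x)-w_k(y)\le202\sqrt k\,\sigma_k(x)\rho.
\]
By \eqref{eq:hellinger} and \eqref{eq:KL}, $\lVert\sqrt{P_x^{2k}}-\sqrt{P_y^{2k}}\rVert\le2\sqrt k\,\rho$. Since $v_k(y)\le v_k(x)\le\sigma_k(x)$, we obtain
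\[
\lVert F_k(x)-F_k(y)\rVert\le204\sqrt k\,\sigma_k(x)\rho .
\]
Summing over $k$, we conclude that
\begin{equation}\label{eq:upper}
\lVert F(x)-F(y)\rVert^2\le204^2\bigl(\gamma(x)+\gamma(y)\bigr)\rho^2\le CD^2\rho^2\log N.
\end{equation}

We next prove a lower bound. By \eqref{eq:TV}, $\tau_1\le1/4$. Since the costs are finite, $w_k(x)+w_k(y)\to0$. So Lemma~\ref{lem:weight}(c) shows that there is a largest integer $\ell\ge1$ with $\tau_\ell\le1/4$. Let $\ell/2<k\le\ell$, so that
\[
\tau_k\le\tfrac14<\tau_{2k}.
\]
The first inequality gives $\max\{w_k(x),w_k(y)\}\ge\rho/16$. The second, together with \eqref{eq:TV}, gives $1/\sqrt k<6\rho$. Therefore $\max\{v_k(x),v_k(y)\}\ge\rho/32$. By \eqref{eq:hellinger}, the angle $\theta$ between $\sqrt{P_x^{2k}}$ and $\sqrt{P_y^{2k}}$ satisfies $\sin\theta\ge\tau_{2k}>1/4$. It follows that
\[
\lVert F_k(x)-F_k(y)\rVert\ge\max\{v_k(x),v_k(y)\}\sin\theta\ge\rho/128.
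\]
Since $\sum_{\ell/2<k\le\ell}1/k\ge1/2$, we get $\lVert F(x)-F(y)\rVert^2\ge\rho^2/(2\cdot128^2)$. Together with \eqref{eq:upper}, this proves the theorem.
\end{proof}

\section{Euclidean representations of PD and PSD matrices}\label{sec:upper}
In this section we apply Theorem~\ref{thm:main} by verifying the hypothesis of Lemma~\ref{lem:center}. Throughout, $N\ge2$.

\subsection{Geodesic distance}
The average embedding in the next proof is that of \cite{Wang00}.

\begin{theorem}[distortion of geodesic distance]\label{thm:hadamard}
Every $N$-point subset of a Hadamard manifold has distortion at most $C\sqrt{\log N}$. In particular, $c_2(M,\delta)\le C\sqrt{\log N}$ for every $n$ and every $N$-point set $M\subseteq\Herm_n^{++}$.
\end{theorem}
\begin{proof}
Let $\rho$ be the Riemannian distance. Given $\mu$, let $b$ minimize $\sum_x\mu(x)\rho(x,b)^2$ over the manifold, and let $f=\exp_b^{-1}$. Then $\lVert f(x)\rVert=\rho(x,b)$, and $f$ is $1$-Lipschitz by the Cartan--Hadamard theorem. The gradient at $b$ of the minimized function is $-2\sum_x\mu(x)f(x)$, so $f$ has mean zero. By Lemma~\ref{lem:center}, Theorem~\ref{thm:main} applies with $D=\sqrt2$.
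\end{proof}

\subsection{Divergences}
We need three known facts.
\begin{enumerate}[(i)]
\item If $\eta:\mathbb R\to\mathbb R$ is $L$-Lipschitz, then $\lVert\eta(U)-\eta(V)\rVert\le L\lVert U-V\rVert$ for Hermitian $U,V$. This follows by expanding both sides in eigenbases of $U$ and $V$.
\item For PD matrices $X,Y$, the singular values of $\log X-\log Y$ are weakly majorized by those of $\log(X^{-1/2}YX^{-1/2})$ \cite{Bhatia03}.
\item Let $1\le p<\infty$. For a matrix with polar decomposition $U=W|U|$, let $\mathcal M_p(U)=W|U|^{p/2}$. If $\lVert U\rVert_p,\lVert V\rVert_p\le1$, then
$\lVert\mathcal M_p(U)-\mathcal M_p(V)\rVert\le C_p\lVert U-V\rVert_p^{\min\{1,p/2\}}$, in every dimension \cite{Ricard15}.
\end{enumerate}
Centering a map of the type (iii) to obtain an average embedding is an idea from \cite{ANNRW18b,Naor21}.

\begin{theorem}[distortion of divergences]\label{thm:div}
Let $\alpha,\beta>0$. For every $n$ and every $N$-point set $M\subseteq\Herm_n^{++}$,
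\[
c_2(M,\sqrt S)\le C\sqrt{\log N},\qquad c_2\bigl(M,\sqrt{\Delta_{\alpha,\beta}}\bigr)\le C_{\alpha,\beta}\sqrt{\log N}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:comparable} it suffices to treat $\sqrt S$. Let $\psi(t)=\sgn(t)\min\{|t|,|t|^{1/2}\}$ and $G(t)=\int_0^t\psi$. Given $\mu$, the function
\[
B\mapsto\sum_{X\in M}\mu(X)\tr G\bigl(\log(B^{-1/2}XB^{-1/2})\bigr)
\]
is continuous and tends to infinity with $\delta(I,B)$. So it has a minimizer. After applying a congruence to $M$, we may assume that the minimizer is $I$. For Hermitian $H$, the derivative along $B=e^{sH}$ at $s=0$ is $-\sum_X\mu(X)\tr(\psi(\log X)H)$. Hence $f(X)\coloneqq\psi(\log X)$ has mean zero. Since $\psi(t)^2=\min\{t^2,|t|\}\ge\log\cosh(t/2)$, we also have $\lVert f(X)\rVert^2\ge S(X,I)$.

It remains to show that $f$ is $C$-Lipschitz for $\sqrt S$. Split $K=\log X-\log Y$ as $K_1+K_2$, where $K_1$ carries the eigenvalues in $[-1,1]$ and $K_2$ the others. Put $V=\log Y+K_1$. By (i),
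\[
\lVert\psi(V)-\psi(\log Y)\rVert\le\lVert K_1\rVert.
\]
On Hermitian matrices we have $\psi=\eta\circ\mathcal M_1$, where $\eta(t)=\sgn(t)\min\{t^2,|t|\}$ is $2$-Lipschitz. For $p=1$ both sides of (iii) are homogeneous of degree $1/2$, so (iii) holds for all matrices. Thus
\[
\lVert\psi(\log X)-\psi(V)\rVert\le C\lVert K_2\rVert_1^{1/2}.
\]
Combining the two estimates, we obtain
\[
\lVert f(X)-f(Y)\rVert^2\le C\bigl(\lVert K_1\rVert^2+\lVert K_2\rVert_1\bigr)\le C'\tr\log\cosh(K/2)\le C'S(X,Y).
\]
The last step uses (ii) and the fact that $\log\cosh$ is even, convex, and increasing on $[0,\infty)$. Lemma~\ref{lem:center} and Theorem~\ref{thm:main} complete the proof.
\end{proof}

No such bound exists in the limiting case of the Kullback--Leibler divergence. Already for $1\times1$ matrices, the ratio of its values at $(X,Y)$ and $(Y,X)$ is unbounded.

\subsection{Arbitrary sizes and ranks}

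\begin{corollary}\label{cor:psd}
Every $N$-point set $M\subseteq\Herm^+_{\infty,\infty}$ satisfies $c_2(M,\widehat\delta)\le C\sqrt{\log N}$. For $\kappa=\sqrt{\Delta_{\alpha,\beta}}$ with $\alpha,\beta>0$, it satisfies $c_2(M,\widehat\kappa)\le C_{\alpha,\beta}\sqrt{\log N}$.
\end{corollary}
\begin{proof}
Pad all elements of $M$ to one size. If $A,B$ have ranks $r,s$ and their ranges have principal angles $\theta_i$, then $\lVert P_A-P_B\rVert^2=2\sum_i\sin^2\theta_i+|r-s|$. Hence
\[
d(\ran A,\ran B)\le\frac\pi2\lVert P_A-P_B\rVert\le\frac\pi{\sqrt2}\,d(\ran A,\ran B).
\]
Let $F$ be the embedding of $\{\widehat A:A\in M\}$ given by Theorem~\ref{thm:hadamard} or Theorem~\ref{thm:div}. Then $A\mapsto\bigl(\frac\pi2P_A,F(\widehat A)\bigr)$ has the required distortion.
\end{proof}

PSD matrices can also be compared by a matrix norm. The same method covers the Schatten norms.

\begin{corollary}\label{cor:schatten}
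Let $2\le p<\infty$. Any $N$ square matrices with the distance $\lVert A-B\rVert_p$ have distortion at most $C_p\sqrt{\log N}$. So do any $N$ points of $L_p$.
\end{corollary}
\begin{proof}
Let $g(U)=\lVert U\rVert_p\,\mathcal M_p(U/\lVert U\rVert_p)$ and $g(0)=0$. Then $\lVert g(U)\rVert=\lVert U\rVert_p$. Since $g$ is the homogeneous extension of a bounded Lipschitz map on the unit sphere, (iii) gives $\lVert g(U)-g(V)\rVert\le C_p\lVert U-V\rVert_p$. Given $\mu$, the vector field $B\mapsto\sum_A\mu(A)g(B-A)$ differs from $g(B)$ by a bounded amount. The function $\operatorname{Re}\langle g(B),B\rangle$ is positive for $B\ne0$ and homogeneous of degree two. So the field points outward on a large Euclidean sphere, and it has a zero $B$ by Brouwer's theorem. We apply Lemma~\ref{lem:center} with $f(A)=g(B-A)$, and then Theorem~\ref{thm:main}. Finally, a finite subset of $L_p$ can be approximated by simple functions, hence by diagonal matrices.
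\end{proof}

\begin{remark}
One does not need to run a tracking scheme to find these representations. Given the table of distances, an embedding of nearly optimal distortion is computed by a semidefinite program \cite{LLR95}. A random projection then reduces its dimension to $O(\log N)$ at the cost of a constant factor \cite{JL84}.
\end{remark}

\section{Optimality of the bounds}\label{sec:lower}
Both lower bounds use block triangular congruences. For $Z\in\mathbb R^{m\times m}$ we write
\[
U_Z\coloneqq\begin{bmatrix}I_m&Z\\0&I_m\end{bmatrix}.
\]
Let $s_1,\dots,s_m$ be the singular values of $Z$. An SVD of $Z$ splits $U_Z$ into $2\times2$ blocks, and shows that $U_ZU_Z^\tp$ has the eigenvalues $\exp(\pm2\operatorname{arcsinh}(s_i/2))$. Therefore
\begin{equation}\label{eq:shear}
\delta(I,U_ZU_Z^\tp)^2=8\sum_i\operatorname{arcsinh}^2\frac{s_i}2\le2\lVert Z\rVert^2,\qquad
S(I,U_ZU_Z^\tp)=\sum_i\log\Bigl(1+\frac{s_i^2}4\Bigr).
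\end{equation}

\subsection{An inequality on the rotation group}
Let $m\ge2$ and $E_j=e_je_{j+1}^\tp-e_{j+1}e_j^\tp$ for $1\le j<m$. We equip $\SO(m)$ and the circle $\mathbb R/2\pi\mathbb Z$ with their Haar probability measures. In the rest of this section, $|\cdot|$ denotes the norm of a finite-dimensional Hilbert space, and $\lVert\cdot\rVert$, applied to a function, denotes its $L^2$ norm. For a square integrable function $h$ on $\SO(m)$ with values in such a space, we define
\[
\mathcal E(h)\coloneqq m^2\sum_{j=1}^{m-1}\int_0^{1/m}\lVert h(\,\cdot\,e^{uE_j})-h\rVert^2\,du.
\]
The next lemma says that a function with small $\mathcal E$ cannot concentrate where the first column of $Q$ is exponentially close to a fixed hyperplane.

\begin{lemma}\label{lem:rotation}
For every unit vector $v\in\mathbb R^m$,
\[
\lVert h\rVert^2\le2\int_{|\langle v,Qe_1\rangle|\ge e^{-9m}}|h(Q)|^2\,dQ+160\,\mathcal E(h).
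\]
\end{lemma}
\begin{proof}
We begin with a square integrable function $g$ on the circle. Put
\[
e(g)=m^3\int_0^{1/m}\lVert g(\cdot+u)-g\rVert^2du,\qquad\bar g=m\int_0^{1/m}g(\cdot+u)\,du.
\]
Then $\lVert\bar g\rVert\le\lVert g\rVert$ and $\lVert g-\bar g\rVert^2\le e(g)/m^2$. We have $\bar g'=m(g(\cdot+1/m)-g)$. Splitting the shift by $1/m$ into shifts by $u$ and $1/m-u$, and averaging over $u$, we get $\lVert\bar g'\rVert^2\le4e(g)$. Hence
\[
\sup|\bar g|^2\le(\lVert\bar g\rVert+2\pi\lVert\bar g'\rVert)^2\le2\lVert g\rVert^2+32\pi^2e(g).
\]
Let $W(\theta)=\min\{\log_+|\cot(\theta-\theta_0)|,8m\}$ for some $\theta_0$. The mean of $W$ is at most $\frac2\pi\int_0^{\pi/4}\log(1/\theta)\,d\theta<1$. It follows that
\begin{equation}\label{eq:circle}
\int W|g|^2\le2\sup|\bar g|^2+16m\lVert g-\bar g\rVert^2\le4\lVert g\rVert^2+640\,e(g).
\end{equation}

Now let $y_j(Q)=\langle v,Qe_j\rangle$. These functions are nonzero almost everywhere. Put
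\[
W_j=\min\{\log_+|y_{j+1}/y_j|,\,8m\},\qquad1\le j<m.
\]
Along a circle $\theta\mapsto Qe^{\theta E_j}$, the pair $(y_j,y_{j+1})$ rotates at unit angular speed. So $W_j$ has the form of $W$ on almost every such circle. We apply \eqref{eq:circle} on each circle, integrate over $Q$ and sum over $j$. This gives
\[
\int\sum_jW_j|h|^2\le4m\lVert h\rVert^2+640m\,\mathcal E(h).
\]
Since $\sum_jy_j^2=1$, at every $Q$ some index $l$ satisfies $|y_l|\ge m^{-1/2}\ge e^{-m}$. On the set $\mathcal B=\{|y_1|<e^{-9m}\}$ we thus have $\sum_{j<l}\log_+|y_{j+1}/y_j|\ge8m$, and consequently $\sum_jW_j\ge8m$. Hence $\int_{\mathcal B}|h|^2\le\frac12\lVert h\rVert^2+80\,\mathcal E(h)$, which is equivalent to the assertion.
\end{proof}

\subsection{Optimality for geodesic distance}

\begin{theorem}[optimality for geodesic distance]\label{thm:lower}
For every $N\ge2$ there is a set $M$ of $N$ real PD matrices, of a common size at most $C(\log N)^{1/3}$, such that $c_2(M,\delta)\ge c\sqrt{\log N}$.
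\end{theorem}
\begin{proof}
Let $m$ be a sufficiently large multiple of $4$. We will construct $M\subseteq\Herm_{2m}^{++}$ with $\log|M|\le Cm^3$ and $c_2(M,\delta)\ge cm^{3/2}$. This suffices, since adding points does not decrease the distortion and bounded values of $N$ are trivial.

\emph{Step 1: a family of matrices.} Let $a=\diag(1,e^{22},\dots,e^{22(m-1)})$. For $Z\in\mathbb R^{m\times m}$ and $Q\in\SO(m)$ we define
\[
X(Z,Q)\coloneqq U_Z\begin{bmatrix}I_m&0\\0&Qa^2Q^\tp\end{bmatrix}U_Z^\tp .
\]
Congruence invariance gives
\begin{equation}\label{eq:translate}
\delta\bigl(X(Z,Q),X(Z+\zeta,Q)\bigr)=\delta(I,U_{\zeta Qa}U_{\zeta Qa}^\tp).
\end{equation}
For skew-symmetric $E$, the curve $u\mapsto X(Z,Qe^{uE})$ has the constant speed $\lVert a^{-1}Ea-aEa^{-1}\rVert$. This is at most $e^{22m}\lVert E\rVert$, and it is at most $2e^{22}$ for $E=E_j$. Let $\zeta_0=e^{-11m}I_m$. For $u\ge0$ and $x\in[-1/m,1/m]^m$ we claim that
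\begin{align}
\delta\bigl(X(Z,Q),X(Z,Qe^{uE_j})\bigr)&\le2e^{22}u,\label{eq:near1}\\
\delta\bigl(X(Z,Q),X(Z+x(Qe_1)^\tp,Q)\bigr)&\le1,\label{eq:near2}\\
\delta\bigl(X(Z,Q),X(Z+\zeta_0,Q)\bigr)&\ge7m^{3/2}.\label{eq:far}
\end{align}
The first inequality is the speed bound. The second follows from \eqref{eq:shear} and \eqref{eq:translate}, because $x(Qe_1)^\tp Qa=xe_1^\tp$. For the third, $\zeta_0Qa$ has $m/4$ singular values that are at least $e^{11m/2}$, and $\operatorname{arcsinh}(s/2)\ge\log s$.

\emph{Step 2: a finite subset.} Let $\Omega=[0,e^m]^{m\times m}$. Partition $\Omega\times\SO(m)$ by a grid of mesh $e^{-23m}$ in the $2m^2$ matrix entries. Choose one point in each nonempty cell, and let $M$ consist of the corresponding matrices $X(Z,Q)$. Then $\log|M|\le Cm^3$.

Any $Q,Q'\in\SO(m)$ satisfy $Q'=Qe^E$ for a skew-symmetric $E$ with $\lVert E\rVert\le\frac\pi2\lVert Q-Q'\rVert$. By Step 1, the image of a cell therefore has diameter at most $3me^{-m}\le1/m$. All eigenvalues of the matrices in $M$ lie in $[e^{-Cm},e^{Cm}]$, so $M$ has diameter at most $Cm^{3/2}$.

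Let $f$ be a $1$-Lipschitz map from $M$ to a Hilbert space. We may assume that this space has finite dimension and that $0\in f(M)$. For $Z\in\Omega$, let $\varphi(Z,Q)$ be the value of $f$ at the matrix chosen for the cell of $(Z,Q)$. For $Z\notin\Omega$, let $\varphi(Z,Q)=0$. Then $|\varphi|\le Cm^{3/2}$, and for $Z,Z'\in\Omega$,
\begin{equation}\label{eq:coarse}
|\varphi(Z,Q)-\varphi(Z',Q')|\le\delta\bigl(X(Z,Q),X(Z',Q')\bigr)+2/m.
\end{equation}
We normalize Lebesgue measure $dZ$ so that $\Omega$ has measure one. By \eqref{eq:near1} and \eqref{eq:coarse},
\begin{equation}\label{eq:energy1}
\int\mathcal E(\varphi(Z,\cdot))\,dZ\le(2e^{22}+2)^2.
\end{equation}
Let $x$ be uniform on $[-1/m,1/m]^m$. The set of $Z$ for which exactly one of $Z$ and $Z+x(Qe_1)^\tp$ lies in $\Omega$ has measure at most $2me^{-m}$. So \eqref{eq:near2} and \eqref{eq:coarse} give
\begin{equation}\label{eq:energy2}
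\mathbb E_x\iint|\varphi(Z+x(Qe_1)^\tp,Q)-\varphi(Z,Q)|^2\,dZ\,dQ\le4+Cm^4e^{-m}\le5.
\end{equation}

\emph{Step 3: a far pair with close images.} Let $\widehat\varphi(\chi,Q)$, for $\chi\in\mathbb R^{m\times m}$, be the Fourier transform of $\varphi$ in $Z$. We use the characters $e^{\mathrm i\tr(\chi^\tp Z)}$, and normalize $d\chi$ so that the transform is unitary. The left side of \eqref{eq:energy2} equals $\iint\lambda|\widehat\varphi|^2$, where
\[
\lambda(\chi,Q)=2-2\prod_{i=1}^m\operatorname{sinc}\frac{(\chi Qe_1)_i}m,\qquad\operatorname{sinc}t=\frac{\sin t}t .
\]
Call $\chi$ \emph{high} if one of its rows has norm at least $e^{10m}$. In that case let $v$ be the unit vector in the direction of this row. If $|\langle v,Qe_1\rangle|\ge e^{-9m}$, then an entry of $\chi Qe_1$ has absolute value at least $e^m\ge2m$, so $\lambda(\chi,Q)\ge1$. Lemma~\ref{lem:rotation} therefore gives, for every high $\chi$,
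\[
\int|\widehat\varphi(\chi,Q)|^2dQ\le2\int\lambda(\chi,Q)|\widehat\varphi(\chi,Q)|^2dQ+160\,\mathcal E(\widehat\varphi(\chi,\cdot)).
\]
We integrate over high $\chi$ and use Plancherel's theorem, \eqref{eq:energy1} and \eqref{eq:energy2}. The result is $\iint_{\chi\text{ high}}|\widehat\varphi|^2\le C$.

If $\chi$ is not high, then $|\tr(\chi^\tp\zeta_0)|\le me^{-m}$. Applying Plancherel's theorem once more, we obtain
\[
\iint|\varphi(Z+\zeta_0,Q)-\varphi(Z,Q)|^2\,dZ\,dQ\le4\iint_{\chi\text{ high}}|\widehat\varphi|^2+m^2e^{-2m}\lVert\varphi\rVert^2\le C.
\]
The set of $Z$ with $Z,Z+\zeta_0\in\Omega$ has measure at least $1/2$. Hence $|\varphi(Z+\zeta_0,Q)-\varphi(Z,Q)|\le C$ for some such $Z$ and some $Q$. By \eqref{eq:far}, the two corresponding points of $M$ are at distance at least $7m^{3/2}-2/m$. Since $f$ was an arbitrary $1$-Lipschitz map, $c_2(M,\delta)\ge cm^{3/2}$.
\end{proof}

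We have $\widehat\delta=\delta$ on PD matrices of a common size. So Theorems~\ref{thm:hadamard} and \ref{thm:lower} and Corollary~\ref{cor:psd} answer the question of the introduction for the geodesic distance.

\begin{corollary}\label{cor:sharp}
For $N\ge2$, the supremum of the distortions of $N$-point sets lies between $c\sqrt{\log N}$ and $C\sqrt{\log N}$ in each of the following classes: subsets of the cones $(\Herm_n^{++},\delta)$ with $n$ arbitrary, subsets of $(\Herm^+_{\infty,\infty},\widehat\delta)$, and subsets of Hadamard manifolds.
\end{corollary}

\subsection{Optimality of the exponent for divergences}
For the divergences we use a different family. It rests on the observation that, by \eqref{eq:shear}, the S-divergence measures rank at large scales.

\begin{theorem}[optimality for divergences]\label{thm:lowerdiv}
For every $N\ge3$ there is a set $M$ of $N$ real PD matrices of a common size such that, for all $\alpha,\beta>0$,
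\[
c_2\bigl(M,\sqrt{\Delta_{\alpha,\beta}}\bigr)\ge c_{\alpha,\beta}\sqrt{\log N}\,\exp\bigl(-C\sqrt{\log\log N}\bigr).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:comparable} we may work with $\sqrt S$. For an integer $v\ge1$, let
\[
k=2^v-1,\quad L=4kv,\quad m=(k+1)^v=2^{v^2},\quad n=(2k+1)^v\le2^vm,\quad B=L^{2Lv}.
\]
We index the coordinates of $\mathbb Z^n=(\mathbb Z^{2k+1})^{\otimes v}$ by $\{0,\dots,2k\}^v$. To $z\in\mathbb Z^n$ we associate the $m\times m$ matrix $H(z)=(z_{i+j})_{i,j\in\{0,\dots,k\}^v}$. The map $H$ is additive and injective, so $\rho(z,z')=\sqrt{\rank H(z-z')}$ is a metric. For $x\in\{1,\dots,L\}^v$ we set
\[
s_x=\bigotimes_{l=1}^v(1,x_l,\dots,x_l^{2k}),\qquad z_0=(L!)^v\,e_k^{\otimes v}.
\]
Then $H(s_x)$ has rank one. The matrix $H(z_0)$ is a multiple of a permutation matrix, so it has rank $m$.

\emph{Step 1: interpolation.} We claim that if $\mathcal G\subseteq\{1,\dots,L\}^v$ omits fewer than $(L-2k)^v$ points, then $z_0=\sum_{x\in\mathcal G}n_xs_x$ with integers $n_x$ satisfying $\sum_x|n_x|\le B$.

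Take $2k+1$ distinct nodes $t_i\in\{1,\dots,L\}$. Then $e_k=\sum_ic_i(1,t_i,\dots,t_i^{2k})$, where $c_i$ is the coefficient of $t^k$ in $\prod_{j\ne i}(t-t_j)/(t_i-t_j)$. The denominator divides $(t_i-1)!\,(L-t_i)!$, which divides $L!$. So the numbers $L!\,c_i$ are integers, and
\[
\sum_i|L!\,c_i|\le L\cdot L!\,(L+1)^{2k}\le L^{2L}.
\]
We now use induction on the number $v$ of tensor factors, keeping $k$ and $L$ fixed. The case of no factors is trivial. Slice $\mathcal G$ by the value of the first coordinate. At least $2k+1$ slices omit fewer than $(L-2k)^{v-1}$ points. We expand the first factor of $z_0$ at $2k+1$ such values, and apply the induction hypothesis in each of these slices. This proves the claim. Note that $(L-2k)^v\ge L^v/2$.

\emph{Step 2: an inequality on the lattice.} Let $T=mB$. Let $x$ and $t$ be independent and uniform on $\{1,\dots,L\}^v$ and $\{1,\dots,T\}$. We claim that every $\chi\in(\mathbb R/\mathbb Z)^n$ satisfies
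\begin{equation}\label{eq:multiplier}
|e^{2\pi\mathrm i\chi\cdot z_0}-1|^2\le8\,\mathbb E_{x,t}|e^{2\pi\mathrm it\chi\cdot s_x}-1|^2+40/m^2.
\end{equation}
Let $\mathcal G$ be the set of $x$ for which $\chi\cdot s_x$ is within $1/T$ of an integer. For $x\notin\mathcal G$, summing a geometric series gives $|\mathbb E_te^{2\pi\mathrm it\chi\cdot s_x}|\le1/2$. If $\mathcal G$ omits at least half of the points, the expectation in \eqref{eq:multiplier} is therefore at least $1/2$, and \eqref{eq:multiplier} holds. Otherwise Step 1 shows that $\chi\cdot z_0$ is within $B/T=1/m$ of an integer, and \eqref{eq:multiplier} holds again.

\emph{Step 3: conclusion.} Let $R=2mnTB$ and $\Omega=\{1,\dots,R\}^n$. Let $f$ be a $1$-Lipschitz map from $(\Omega,\rho)$ to a Hilbert space with $0\in f(\Omega)$, extended by zero to $\mathbb Z^n$. Then $|f|^2\le m$. We normalize counting measure so that $\Omega$ has mass one. The entries of $ts_x$ and $z_0$ are at most $TB$, so each of these translations moves at most a fraction $1/(2m)$ of $\Omega$ out of $\Omega$. Hence $\lVert f(\cdot+ts_x)-f\rVert^2\le2$. By \eqref{eq:multiplier} and Plancherel's theorem,
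\[
\lVert f(\cdot+z_0)-f\rVert^2\le16+40/m\le56.
\]
So some pair $z,z+z_0\in\Omega$ satisfies $|f(z+z_0)-f(z)|^2\le112$. This gives $c_2(\Omega,\rho)\ge\sqrt m/11$.

For $z\in\Omega$ and $r>1$, let $X_z=U_{rH(z)}U_{rH(z)}^\tp$. By congruence invariance and \eqref{eq:shear},
\[
\lim_{r\to\infty}\frac{S(X_z,X_{z'})}{2\log r}=\rho(z,z')^2.
\]
For large $r$, the set $M=\{X_z:z\in\Omega\}$ thus satisfies $c_2(M,\sqrt S)\ge\sqrt m/12$. Moreover $\log|M|=n\log R\le2^{v^2+Cv}$. Given a large $N$, we take the largest $v$ with $2^{v^2+Cv}\le\log N$ and add arbitrary points to $M$. Then $v\le C\sqrt{\log\log N}$ and $m\ge2^{-C'v}\log N$, which proves the theorem.
\end{proof}

\begin{remark}
Two questions remain open. For the divergences, the bounds in Theorems~\ref{thm:div} and \ref{thm:lowerdiv} differ by a factor $\exp(O(\sqrt{\log\log N}))$, and we do not know the exact order. We also prove nothing about the Riemannian distance of \cite{BS09} on PSD matrices of a fixed rank. By Theorem~\ref{thm:main}, a dimension-free bound on its average distortion would give the bound $O(\sqrt{\log N})$ there as well.
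\end{remark}

\end{document}
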